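\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Op}{\mathcal{O}}

\title{Pareto Fronts from Noisy Comparisons:\\ The Optimal Query Complexity in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the skyline problem, in which the Pareto front of $n$ points with $d$ objectives must be found by comparing two points in one objective at a time. Each answer is wrong with probability $p\le 1/3$. For a front of size $k$, failure probability $\delta$ and constant $p$, the best previous bounds are $O(nd\log(dk/\delta))$ and $O(ndk\log(k/\delta))$, and the optimal number of comparisons in high dimension was left open. We show that it is
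\[
\Theta\Big(nd\Big(\log\Big(2+\frac kd\Big)+\frac{\log(k/\delta)}{\log(1/p)}\Big)\Big),
\]
with absolute constants. The algorithm resembles a scheme from multi-objective bandits. It keeps an optimistic approximation of the front, samples from it uniformly, and relies on a single objective to protect a point from each competitor. For constant noise the complexity is $\Theta(nd\log(k/\delta))$. Without noise it is $\Theta(nd\log(2+k/d))$, which is linear in the input size once $d\ge k$. For every fixed even $d$ we also find the leading constant of the noiseless worst case, which is $\frac d2\, n\log_2 n$.
\end{abstract}

\section{Introduction}
Finding the maximal elements of a set of vectors is a basic task in multi-objective optimization, computational geometry and databases \citep{klp,skyline}. The input consists of $n$ points, each scored in $d$ objectives. A point is Pareto optimal if no other point is at least as good in every objective. These points form the Pareto front, or skyline, whose size $k$ is often much smaller than $n$. The classical measure of cost is the number of comparisons between two points in one objective.

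When comparisons are answered by people or by experiments, they are expensive and sometimes wrong. \citet{gm} therefore posed the problem in the noisy model of \citet{frpu}, where each answer is flipped with probability $p$ and the output must be correct with probability $1-\delta$. For constant $p$, the best algorithms we know of are those of \citet{gmmv}, which use
\[
O\big(nd\log(dk/\delta)\big)\qquad\text{and}\qquad O\big(ndk\log(k/\delta)\big)
\]
comparisons. Their lower bound $\Omega(nd\log k)$ shows that the first is optimal when $d$ is polynomial in $k$. They left the complexity in higher dimension open.

There are two obstacles to removing the factor $\log d$. A point is discarded on the strength of $d$ noisy facts, which invites a union bound over the objectives. Also, pruning by a grid needs a resolution that grows with $d$, even when all answers are exact.

We avoid both with a scheme that resembles the multi-objective bandit algorithm of \citet{lu}. That algorithm maintains an optimistic approximation of the Pareto front and draws from it uniformly at random. Its analysis compares the drawn arm with each competitor in just one objective, one in which the competitor does not win. In our setting the last observation says that the dominance order of $N$ points is decided by at most $N^2$ objectives, however large $d$ is. Only these have to be protected from noise. Uniform sampling then takes the place of the grid and lets us work with $N=O(k)$ points at a time.

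The resulting algorithm does not need to know $k$, and we prove that it is optimal up to an absolute constant in $n$, $d$, $k$, $\delta$ and $p$ simultaneously. For constant noise the answer is $\Theta(nd\log(k/\delta))$, which settles the question of \citet{gmmv}. For exact comparisons the answer is the smaller quantity $\Theta(nd\log(2+k/d))$. The same tools show that in fixed even dimension, finding the front takes in the worst case asymptotically half as many comparisons as sorting all objectives.

\section{Related Work}
Three lines of research bear on our results, and we borrow from each.

\subsection{Maxima with Exact Comparisons}
\citet{klp} gave $O(n\log n)$-time algorithms for $d\le3$, an $O(n\log^{d-2}n)$-time algorithm for fixed $d\ge4$, and an $\Omega(n\log n)$ lower bound. If only comparisons are counted, sorting every objective gives about $dn\log_2 n$. Output-sensitive algorithms are due to \citet{ks} and \citet{cl94}. \citet{chanlee} obtained the optimal leading constant, namely $1$, for $d=2$ and $d=3$.

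Replacing a point by an optimal point above it is an idea of \citet{cl94}, and pruning by a random sample is familiar from \citet{cl95}. \citet{gkks} gave optimal randomized algorithms for local sorting and set maxima. Our Lemmas~\ref{lem:local} and~\ref{lem:top} are versions of their results, which we prove because we need a form that tolerates noise. The upper bound in Theorem~\ref{thm:const} uses a partition in the spirit of \citet{oy}.

\subsection{Computing with Noisy Comparisons}
\citet{frpu} determined the noisy complexity of searching, sorting and selection, and \citet{guxu} found the leading constant for sorting. We use two devices of \citet{frpu}: search with backtracking, and knockout tournaments with growing confidence. \citet{kk} showed that for Boolean functions with narrow DNFs or CNFs, the overhead of noise is logarithmic in the width. Our treatment of the objectives is an analogue of their result.

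For skylines, \citet{gm} proved the bounds $O(nd\log(nd/\delta))$, $O(ndk\log(dk/\delta))$ and $O(ndk^2\log(k/\delta))$, which \citet{gmmv} improved as stated above. The lower bound of the latter paper comes from detecting which vectors in a collection are nonzero. So does the noise-dependent part of ours.

\subsection{Multi-Objective Bandits}
\citet{drugan} introduced uniform sampling from a front of upper confidence bounds, and \citet{lu} developed it for generalized linear rewards. These papers minimize Pareto regret, while \citet{auer} identify the front. In all three, a sample reveals a noisy numerical vector, so nearly tied arms are hard to separate. Comparison feedback has no such gaps. Our sampling resembles the selection scheme of \citet{lu}, and we use their argument with one objective per competitor, but not their parameter estimator.

\section{Pareto Fronts from Noisy Comparisons}
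This section fixes the notation and the model, describes the algorithm, and states the results.

\subsection{Notation}
Logarithms are to base $2$, $[n]=\{1,\dots,n\}$, and $x^j$ is the $j$-th objective of $x$. Implied constants are absolute, except in Theorem~\ref{thm:const}. Put $\beta=1/\log(1/p)<1$, with $\beta=0$ if $p=0$. For $N\ge2$ and $\eta\le1/2$, let
\[
\Lambda(N,\eta)=\log(2+N/d)+\beta\log(N/\eta).
\]
This quantity is at least $1$, increases with $N$, and satisfies
\begin{equation}\label{eq:lambda}
\Lambda(2N,\eta)\le2\Lambda(N,\eta),\qquad \Lambda(N,\eta/N^2)\le3\Lambda(N,\eta).
\end{equation}

\subsection{Query Model}
\subsubsection{Problem Formulation}
The input is a set $\X\subset\mathbb{R}^d$ of $n$ distinct labeled points with hidden coordinates. Ties within an objective are allowed. A query $(x,y,j)$ asks whether $x^j>y^j$. Each answer is wrong independently with a known probability $p\in[0,1/3]$, and queries may be repeated.

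\begin{definition}[Pareto front]
Write $x\preceq y$ if $x^j\le y^j$ for all $j$. If also $x\ne y$, then $y$ dominates $x$. The Pareto front $\Op^*$ is the set of points of $\X$ that no point of $\X$ dominates.
\end{definition}

\begin{definition}[Witness]
The witness of $x$ against $y$ is $w(x,y)=\min\{j:x^j>y^j\}$, with $w(x,y)=\infty$ if $x\preceq y$.
\end{definition}

The table of witnesses determines dominance. It also determines the lexicographic order, since $x$ is lexicographically larger than $y$ exactly when $w(x,y)<w(y,x)$.

\begin{definition}[Leader]
The leader of $x$ is the lexicographically largest $y\in\X$ with $x\preceq y$.
\end{definition}

Every leader lies in $\Op^*$, because a point that dominated it would be lexicographically larger.

\subsubsection{Performance Metric}
Only queries are counted, and algorithms may be randomized.

\begin{definition}[Query complexity]
Consider the algorithms that output $\Op^*$ with probability at least $1-\delta$ on every input with $|\Op^*|\le k$. The query complexity $Q(n,d,k,\delta,p)$ is the infimum, over these algorithms, of the largest expected number of queries on such an input.
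\end{definition}

Throughout, $n\ge k\ge2$, $d\ge2$ and $0<\delta\le1/8$.

\subsection{Algorithm}
Algorithm~\ref{alg} runs in stages, each with a guess $r$ for the size of the front. A stage maintains an approximate front $\Op_t$. This set is optimistic: it starts as $\X$, and a point leaves only when it is reported to be dominated.

Each round samples $\Op_t$ uniformly (Step 5) and replaces the sample by its leaders (Step 6). It then deletes the points that these dominate (Step 7). If $r\ge k$, most points share a leader with a sampled point, so $\Op_t$ shrinks geometrically. If it does not shrink, the stage is abandoned.

Two subroutines are used. $\textsc{Witness}(A,\eta)$ computes the witness table of a set $A$ with error probability at most $\eta$. It first runs a tournament among the objectives to isolate the few that are witnesses. $\textsc{Lift}(S,\Op_t)$ runs a tournament among the points and returns at most $512r$ of them. If $\Op^*\subseteq\Op_t$, these include the leaders of all points of $S$ with probability at least $255/256$. The subroutines are constructed in Sections~\ref{sec:wit} and~\ref{sec:up}.

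\begin{algorithm}[t]
\caption{Optimistic front sampling}\label{alg}
\begin{algorithmic}[1]
\STATE $r\gets4$
\LOOP
\STATE $\eta\gets\delta/(3r^2)$, \ $t\gets0$, \ $\Op_0\gets\X$
\WHILE{$256r<|\Op_t|\le n2^{-t}$}
\STATE Draw a sample $S$ of $256r$ independent uniform points of $\Op_t$
\STATE $P\gets\textsc{Lift}(S,\Op_t)$
\STATE Split $\Op_t$ into $\lceil|\Op_t|/r\rceil$ blocks of size at most $r$. For each block $A$, run $\textsc{Witness}(A\cup P,\eta2^{-t})$ and delete the points of $A$ reported to be dominated
\STATE Let $\Op_{t+1}$ be the remaining points, and set $t\gets t+1$
\ENDWHILE
\IF{$|\Op_t|\le256r$}
\STATE Compute the front $F$ of $\Op_t$ from $\textsc{Witness}(\Op_t,\eta)$, and \textbf{return} $F$ if $|F|\le r$
\ENDIF
\STATE Replace $r$ by the least power of two $r'$ with $\Lambda(r',\delta)\ge2\Lambda(r,\delta)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
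The first result says that a witness table can be found without a union bound over the objectives.

\begin{theorem}\label{thm:wit}
For any $N\ge2$ points and $\eta\le1/2$, the procedure \textsc{Witness} returns their witness table with probability at least $1-\eta$. Its expected number of queries is $O(Nd\,\Lambda(N,\eta))$.
\end{theorem}

The second replaces the number of points inside $\Lambda$ by the size of the front.

\begin{theorem}\label{thm:up}
On every input, Algorithm~\ref{alg} returns $\Op^*$ with probability at least $1-\delta$, and with probability $1$ if $p=0$. If $|\Op^*|\le k$, its expected number of queries is $O(nd\,\Lambda(k,\delta))$.
\end{theorem}

This cannot be improved, even by an algorithm that is told $k$.

\begin{theorem}\label{thm:low}
$Q(n,d,k,\delta,p)=\Omega(nd\,\Lambda(k,\delta))$.
\end{theorem}

\begin{corollary}
For all $n\ge k\ge2$, $d\ge2$, $\delta\le1/8$ and $p\in[0,1/3]$,
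\[
Q(n,d,k,\delta,p)=\Theta\Big(nd\Big(\log\Big(2+\frac kd\Big)+\frac{\log(k/\delta)}{\log(1/p)}\Big)\Big).
\]
\end{corollary}

\paragraph{Remark.} For constant $p$, the corollary removes the $\log d$ from the first bound of \citet{gmmv} and the factor $k$ from the second. For $p\le\delta/k$, noise costs only a constant factor. If in addition $d\ge k$, then $\Theta(nd)$ queries are needed and suffice.

In fixed dimension we can also determine the leading term.

\begin{theorem}\label{thm:const}
Fix $d\ge2$, let $p=0$, and consider inputs with no ties within an objective. The optimal worst-case expected number of queries of a zero-error algorithm lies between
\[
\lfloor d/2\rfloor\,n\log n-O_d(n\log\log n)\quad\text{and}\quad (d/2)\,n\log n+O_d(n\log\log n).
\]
\end{theorem}

\section{Analysis}
We prove the four theorems in order.

\subsection{Proof of Theorem \ref{thm:wit}}\label{sec:wit}
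A \emph{search} locates an element of a totally ordered set in a list whose order is already known. All queries will be made inside searches. The first lemma is the method of \citet{frpu}, with the dependence on $p$ made explicit.

\begin{lemma}\label{lem:search}
A search in a list of length $\ell$ can be done with error probability at most $\eta$ using $O(1+\log(\ell+1)+\beta\log(1/\eta))$ queries.
\end{lemma}
\begin{proof}
For $p=0$ use binary search. Otherwise answer each comparison by a majority of $81$ queries. Since $4p(1-p)\le p^{1/10}$ for $p\le1/3$, this errs with probability at most $(4p(1-p))^{81/2}\le p^4\le p/27$.

Take a binary search tree of intervals, of height $h=\lceil\log(\ell+1)\rceil$, and hang an infinite path of copies below each leaf. Start at the root. In each step, test whether the element lies in the current interval. If it does not, move to the parent. If it does, move to the appropriate child. A step uses at most three comparisons, so it is faulty with probability at most $p/9$.

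The nodes containing the element form an infinite path. Define the potential of a node as the depth of its last ancestor on this path (possibly itself), minus its distance from that ancestor. A correct step raises the potential by $1$, and a faulty step lowers it by at most $1$. Take $s=3\lceil\max\{h,\beta\log(1/\eta)\}\rceil$ steps. If at most $s/3$ are faulty, the final potential is at least $h$, so the walk ends at a copy of the correct leaf. More than $s/3$ are faulty with probability at most $2^s(p/9)^{s/3}\le p^{s/3}\le\eta$.
\end{proof}

In the next two lemmas searches are exact, and a search in a list of length $\ell$ is charged $L+\log(\ell+1)$ for a parameter $L\ge1$. A single comparison is a search with $\ell=1$. The ground set $V$ has an unknown strict total order and at most $v$ elements, and $\Delta\ge2$ is an integer. We round $v$ up to a power of two and pad $V$ to size $v$ with unused dummy elements. If $v\le128$, we compare all pairs. For larger $v$, both proofs bound the expected cost by a recurrence
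\begin{equation}\label{eq:rec}
C(v,\Delta)\le5\,C(v/64,\,c\Delta^4)+O\big(v(L+\log\Delta)\big),
\end{equation}
where $c$ is an absolute constant. At depth $i$, the logarithm of the second argument is at most $4^i\log(c\Delta)$. Since $5\cdot4<64$, the recurrence gives $C(v,\Delta)=O(v(L+\log\Delta))$.

\begin{lemma}\label{lem:local}
Given a graph on $V$ with at most $\Delta v$ edges, the order of the two ends of every edge can be found at expected cost $O(v(L+\log\Delta))$.
\end{lemma}
\begin{proof}
Call a vertex heavy if its degree exceeds $256\Delta$. There are at most $v/128$ heavy vertices. Let $R$ consist of these and a uniformly random set of $v/128$ vertices. For $x\notin R$, let $A_x$ be the set of vertices of $R$ that are adjacent to $x$ or to a non-heavy neighbor of $x$. Then $|A_x|=O(\Delta^2)$.

Recurse on $R$, using the edges inside $R$ and all pairs inside each $A_x$. These are $O(\Delta^4v)$ edges. Then search for each $x\notin R$ in the now sorted list $A_x$. This resolves every edge with an end in $R$. An edge $\{x,y\}$ outside $R$ is also resolved if some neighbor of $x$ in $R$ lies between $x$ and $y$, because that neighbor belongs to $A_x\cap A_y$.

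Compare the remaining edges directly. The edge from $x$ to its $i$-th closest larger neighbor remains only if the $i$ closest larger neighbors all miss $R$. This has probability at most $(127/128)^i$. So $O(v)$ edges remain in expectation, and (\ref{eq:rec}) holds.
\end{proof}

\begin{lemma}\label{lem:top}
Given at most $\Delta v$ subsets of $V$, the $\Delta$ largest elements of each (all its elements, if it has fewer) can be found in sorted order at expected cost $O(v(L+\log\Delta))$. The same holds for the smallest elements.
\end{lemma}
\begin{proof}
The two statements are symmetric, and we prove them together. Let $\Delta'=c\Delta^4$ for a large integer constant $c\ge64$. Choose a uniformly random set $R$ of $v/64$ elements.

First recurse on $R$ to find the $\Delta$-th largest element $u_S$ of $S\cap R$ for each given set $S$. Put $u_S=-\infty$ if there is none. The set $S^+=\{x\in S:x\ge u_S\}$ contains the $\Delta$ largest elements of $S$. If $|S^+|>i\Delta$, then the top $i\Delta$ elements of $S$ include fewer than $\Delta$ members of $R$, so one of $\Delta$ consecutive runs of length $i$ misses $R$. Hence $\Pr(|S^+|>i\Delta)\le\Delta(63/64)^i$, which gives $\E|S^+|^2=O(\Delta^3)$. For $c$ large enough, Markov's inequality shows that with probability at least $1/2$,
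\begin{equation}\label{eq:good}
\sum_S|S^+|^2\le\Delta'v/64 .
\end{equation}

Next recurse on $R$ to list, for each $x\in V$, the $\Delta'$ smallest elements of $\{u_S:x\in S,\ u_S\neq-\infty\}$. Search for $x$ in this list. Let $H$ be the set of $x$ whose list has $\Delta'$ elements, all at most $x$. Each element of $H$ lies in at least $\Delta'$ of the sets $S^+$. For each $x\notin H$, we now know exactly which sets $S^+$ contain it.

If $|H|>v/64$ or $\sum_S|S^+\setminus H|^2>\Delta'v/64$, start again with a new $R$. Neither happens under (\ref{eq:good}), so the expected number of attempts is at most $2$.

Finally recurse on $H$ to find the $\Delta$ largest elements of each $S\cap H$. Together with $S^+\setminus H$, they form a candidate set containing the $\Delta$ largest elements of $S$. The candidate sets contain $O(\Delta^4v)$ pairs in total, so Lemma~\ref{lem:local} sorts them all at expected cost $O(v(L+\log\Delta))$. We made at most five recursive calls in expectation, each with parameters $(v/64,\Delta')$, so (\ref{eq:rec}) holds.
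\end{proof}

These lemmas give the witness table when there are few objectives.

\begin{lemma}\label{lem:few}
The witness table of $N$ points, restricted to a set of $d'$ objectives, can be computed with error probability at most $\eta$. The expected number of queries is
\[
O\big(Nd'\big(\log(2+N/d')+\beta\log(Nd'/\eta)\big)\big).
\]
\end{lemma}
\begin{proof}
Suppose first that searches are exact. Let $\Delta=\lceil2+N/d'\rceil$, and let $G$ be the set of ordered pairs of distinct points that have no witness yet. We process the objectives in increasing order.

For objective $j$, make two copies $x_-$ and $x_+$ of each point. Order the copies by their value in objective $j$, breaking ties by putting minus copies first and then by label. This order is strict, and two copies can be compared with one query. Call a pair $(x,y)\in G$ inverted if $x_->y_+$, which is equivalent to $x^j>y^j$. All copies start active, and we repeat the following pass until none is active.

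Using Lemma~\ref{lem:top}, list for each active $x_-$ the $\Delta$ smallest active $y_+$ with $(x,y)\in G$. Likewise list for each active $y_+$ the $\Delta$ largest active $x_-$ with $(x,y)\in G$. Search for each active copy in its list. Give witness $j$ to every inverted pair found, and remove it from $G$. Deactivate each copy whose own list showed fewer than $\Delta$ inverted pairs.

A deactivated copy has seen all of its inverted pairs with active copies. By induction, no inverted pair left in $G$ involves an inactive copy, so the table is correct.

A pass with $a$ active copies has expected cost $O(a(L+\log\Delta))$. A copy that stays active accounts for $\Delta$ removed pairs, and each pair is counted at most twice. Summing over all passes and objectives,
\[
\sum a\le2Nd'+2N^2/\Delta\le4Nd' .
\]
The expected cost is therefore $O(Nd'(L+\log\Delta))$.

Now allow noise. Let $M=N^2d'$, and run every search by Lemma~\ref{lem:search} with error probability $\eta/(2M^2)$. Up to a constant factor, this corresponds to $L=1+\beta\log(2M^2/\eta)$. If the results contradict each other, or if $M$ searches have been made, abandon the procedure and test $x^j>y^j$ for all $x,y,j$ with at most $M$ further searches.

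There are at most $2M$ searches, so one of them errs with probability at most $\eta/M$. Such runs contribute $O(L+\log N)$ to the expected cost. Any other run follows the exact procedure until it stops or is abandoned, and the fallback costs at most a constant times what has already been spent.
\end{proof}

The last ingredient is a tournament in which only a few unknown elements need protection.

\begin{lemma}\label{lem:ko}
Let $U$ be a finite set. Let $\sigma$ assign to each $A\subseteq U$ a subset $\sigma(A)\subseteq A$ of size at most $b$, with $\sigma(U)\cap A\subseteq\sigma(A)$. Suppose that for $|A|=2b$ and every $\eta\le1/2$, the set $\sigma(A)$ can be computed with error probability at most $\eta$ at expected cost at most $b(\alpha+\gamma\log(1/\eta))$. Then, at expected cost $O(|U|(\alpha+\gamma\log(2b/\eta)))$, one can compute a set of size at most $2b$ that contains $\sigma(U)$ with probability at least $1-\eta$.
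\end{lemma}
\begin{proof}
While more than $2b$ elements remain, run round $i=1,2,\dots$ as follows. Form as many disjoint blocks of size $2b$ as possible, and keep the leftover elements. Replace each block $A$ by $\sigma(A)$, computed with error probability $\eta/(b2^i)$ and truncated to $b$ elements if necessary.

The blocks cover at least half of the remaining elements, so a round removes at least a quarter of them. The cost is thus at most
\[
\sum_{i\ge1}(3/4)^{i-1}|U|\big(\alpha+\gamma\log(b/\eta)+\gamma i\big).
\]
An element of $\sigma(U)$ is lost only if the call on its own block errs. At most $b$ blocks per round contain such an element, so the failure probability is at most $\sum_i\eta2^{-i}\le\eta$.
\end{proof}

We can now define \textsc{Witness}. If $d\le2N^2$, apply Lemma~\ref{lem:few} to all objectives. Otherwise apply Lemma~\ref{lem:ko} with $U=[d]$, $b=N^2$ and error probability $\eta/2$. Here $\sigma(J)$ is the set of finite entries of the witness table restricted to $J$. A true witness remains a witness in every set of objectives containing it, so $\sigma(U)\cap J\subseteq\sigma(J)$. Lemma~\ref{lem:few} with $d'=2N^2$ gives $\alpha=O(N(1+\beta\log N))$ and $\gamma=O(N\beta)$.

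Add arbitrary objectives to the survivors until there are $2N^2$, and apply Lemma~\ref{lem:few} once more with error probability $\eta/2$. If all true witnesses survived, the restricted table is the true table. The expected number of queries is $O(Nd(1+\beta\log(N/\eta)))$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:up}}\label{sec:up}
We first define $\textsc{Lift}(S,\Op_t)$. For $A\subseteq\Op_t$, let $\sigma(A)$ contain, for each $s\in S$, the lexicographically largest $y\in A$ with $s\preceq y$, if there is one. This rule satisfies the hypothesis of Lemma~\ref{lem:ko} with $U=\Op_t$ and $b=256r$, and $\sigma(A)$ can be read from the witness table of $A\cup S$. \textsc{Lift} runs that lemma with error probability $1/256$. By Theorem~\ref{thm:wit}, its expected cost is $O(|\Op_t|\,d\,\Lambda(r,\delta))$. If $\Op^*\subseteq\Op_t$, then $\sigma(\Op_t)$ is exactly the set of leaders of $S$.

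\paragraph{Correctness.} Consider the stage with guess $r$. Fix a set $K$ of $\min\{|\Op^*|,r+1\}$ points of $\Op^*$. Call the stage sound if no point of $K$ is deleted and the call in Step 11, if made, is correct. A Pareto optimal point is deleted only when the call on its own block errs. So the stage is unsound with probability at most
\[
(r+1)\sum_{t\ge0}\eta2^{-t}+\eta\le3r\eta=\delta/r .
\]

Suppose a sound stage reaches Step 11. If $|\Op^*|\le r$, then $\Op^*\subseteq\Op_t$, and hence $F=\Op^*$. If $|\Op^*|>r$, then $F\supseteq K$ has more than $r$ points and is not returned. Thus a sound stage never returns a wrong answer. The guesses are distinct powers of two, so the total error probability is at most $\delta$. If $p=0$, every stage is sound. The algorithm stops at the latest when $r\ge n$.

\paragraph{Cost of a stage.} Round $t$ is run only if $|\Op_t|\le n2^{-t}$. By Theorem~\ref{thm:wit} and (\ref{eq:lambda}), its expected cost is $O(n2^{-t}d(\Lambda(r,\delta)+t))$. Step 11 involves at most $\min\{n,256r\}$ points. So the stage has expected cost $O(nd\,\Lambda(r,\delta))$, whether or not errors occur.

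\paragraph{Progress.} Let $r\ge k$, and suppose round $t$ is run with $\Op^*\subseteq\Op_t$. Group the points of $\Op_t$ by their leaders. There are at most $k$ classes, with relative sizes $\pi_1,\pi_2,\dots$. The expected fraction of points whose class is missed by $S$ is
\[
\sum_i\pi_i(1-\pi_i)^{256r}\le\frac{k}{256r}\le\frac1{256}.
\]
A point survives the round only if its class is missed, or it is Pareto optimal, or \textsc{Lift} fails, or the call on its block errs. Since $k\le|\Op_t|/256$ and $\eta\le1/256$, each of these four causes accounts for an expected fraction of at most $1/256$.

Let $Z_t=|\Op_t|$ if the stage constructs $\Op_t$ and $\Op^*\subseteq\Op_t$, and let $Z_t=0$ otherwise. We have shown that $\E Z_t\le n64^{-t}$. By Markov's inequality,
\[
\Pr\big(Z_t>n2^{-t}\text{ for some }t\ge1\big)\le\sum_{t\ge1}32^{-t}=\frac1{31}.
\]
Outside this event, a sound stage returns. Hence a stage with $r\ge k$ fails to return with probability at most $1/31+\delta/r<1/8$.

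\paragraph{Total cost.} By Step 13 and (\ref{eq:lambda}), $\Lambda(r,\delta)$ grows by a factor between $2$ and $4$ from one stage to the next. The stages up to and including the first with $r\ge k$ therefore cost $O(nd\,\Lambda(k,\delta))$ in total. The $i$-th stage after that is reached with probability at most $8^{-i}$ and costs $O(4^ind\,\Lambda(k,\delta))$. Summing over $i$ gives the bound. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:low}}
We prove three bounds: $\Omega(nd)$, then $\Omega(nd\beta\log(k/\delta))$, and then $\Omega(nd\log(k/d))$ for $k\ge64d$. Together they imply the theorem. We may assume that the algorithm has finite expected cost on every admissible input.

We use the following fact twice. Suppose two admissible inputs have different fronts. Then on either input, with probability at least $1-2\delta\ge3/4$, the algorithm makes a query whose true answer differs between them. Indeed, the two runs can be coupled to agree until such a query is made, and a common output is wrong for one of the inputs.

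\paragraph{The first two bounds.} Let $B$ be a binary $(n-1)\times d$ matrix with at most one $1$ in each row. Let $x_0=0$. For $i\in[n-1]$, put $x_i^j=i$ if $B_{ij}=1$, and $x_i^j=-i$ otherwise. For $i<l$, we have $x_l^j>x_i^j$ exactly when $B_{lj}=1$. So every query is a noisy reading of one cell of $B$.

The front consists of $x_0$ and the points with nonzero rows. To see this, note that $x_0$ dominates the points with zero rows, and that every other point has a negative coordinate. If $B_{ij}=1$, a point dominating $x_i$ would be some $x_l$ with $l>i$ and $B_{lj}=1$. But such a point is smaller than $x_i$ in all other objectives.

Compare $B=0$ with the matrices that have a single $1$. By the fact above, on $B=0$ each cell is read with probability at least $3/4$. This gives $\Omega(nd)$.

Now let $p>0$ and $s=\lfloor k/2\rfloor$. Draw $B$ uniformly among the matrices with $s-1$ nonzero rows. Draw a cell $c$ uniformly among the $(n-s)d$ cells in its zero rows, and let $B+c$ be $B$ with this cell set to $1$. Both inputs are admissible. Let $E_B$ be the event that the output is the front of $B$.

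Given $B'=B+c$, the cell $c$ is uniform among the $s$ ones of $B'$. The $s$ events $E_{B'-c}$ are disjoint, and each is an error on $B'$. Therefore
\begin{equation}\label{eq:avg}
\E_{B,c}\big[\Pr\nolimits_{B+c}(E_B)\big]\le\delta/s .
\end{equation}
Let $T_c$ count the readings of $c$, and let $\mathrm{kl}$ be the binary relative entropy in bits. The change-of-measure inequality \citep[Lemma 1]{kcg} states that
\[
\E_B[T_c]\,\mathrm{kl}(p,1-p)\ge\mathrm{kl}\big(\Pr\nolimits_B(E_B),\Pr\nolimits_{B+c}(E_B)\big),
\]
where $\E_B$ denotes expectation over the run on input $B$. The right side is at least $(1-\delta)\log(1/\Pr_{B+c}(E_B))-1$, and $\mathrm{kl}(p,1-p)\le1/\beta$. By Jensen's inequality and (\ref{eq:avg}), the average of $\E_B[T_c]$ over $(B,c)$ is at least
\[
\beta\Big(\tfrac78\log(s/\delta)-1\Big)\ge\tfrac\beta4\log(k/\delta),
\]
where we used $s/\delta\ge8$ and $k\le3s$. Multiplying by $(n-s)d\ge nd/2$ gives the second bound.

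\paragraph{The third bound.} We may take $p=0$, since an algorithm with exact answers can add noise itself. The construction is the standard one with staircases in disjoint pairs of objectives. Let $g=\lfloor d/2\rfloor$, $m=\lfloor k/(2g)\rfloor\ge64$, $n'=n-mg\ge n/2$ and $\epsilon=1/(3n)$.

For $a\in[g]$ and $u\in[m]$, the \emph{guard} $(a,u)$ has values $(u,-u)$ in objectives $(2a-1,2a)$, and value $m+1$ in all others. We say that it has location $u$ and index $0$ in plane $a$. For $i\in[n']$, the \emph{test point} $x_i$ has index $i$. In each plane $a$ it has a location $u_{ia}\in[m]$ and a bit $B_{ia}$, and
\[
x_i^{2a-1}=u_{ia}+(1-2B_{ia})\,i\epsilon,\qquad x_i^{2a}=-u_{ia}-i\epsilon .
\]
If $d$ is odd, then $x_i^d=0$.

Guard $(a,u)$ dominates $x_i$ exactly when $u=u_{ia}$ and $B_{ia}=1$, and no guard is dominated. If every row of $B$ is nonzero, the front is therefore the set of guards. If exactly one row is zero, its test point joins the front, because any test point dominating it would itself lie below a guard. Both kinds of input are admissible.

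Consider a query in objective $2a-1$ between two points with the same location in plane $a$. Its answer is determined by $B_{ia}$, where $i$ is the larger index, and we say that it reads the cell $(i,a)$. No other answer depends on $B$.

Draw all locations independently and uniformly, and put a single $1$ at an independent uniform position in each row. Let $M$ be the number of distinct cells read. By the fact above, the $1$ in row $i$ is read with probability at least $3/4$. It is among the first $\lfloor g/2\rfloor$ distinct cells read in that row with probability at most $1/2$, because until it is read the run does not depend on its position. So with probability at least $1/4$, more than $g/2$ cells of the row are read. Thus $\E M\ge n'g/8$. Since $M\le n'g$,
\begin{equation}\label{eq:many}
\Pr(M\ge n'g/16)\ge1/16 .
\end{equation}

Now fix $B$ and the randomness of the algorithm. The run is described by a ternary tree that records, for each query, whether the first location is smaller than, equal to or larger than the second. A query that does not involve two locations has a fixed answer. At a leaf with $M$ cells read, each of $M$ distinct variables $u_{ia}$ equals the location of a specified point of smaller index. Revealing the locations in order of index shows that the leaf has probability at most $m^{-M}$.

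Let $T=(n'g/32)\log_3m$. There are at most $3^T$ leaves of depth at most $T$. Hence the probability of stopping within $T$ queries with $M\ge n'g/16$ is at most $m^{-n'g/32}\le1/32$. By (\ref{eq:many}), the algorithm makes more than $T$ queries with probability at least $1/32$. Its expected cost is therefore $\Omega(nd\log(k/d))$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:const}}
Constants in this proof may depend on $d$.

\paragraph{Upper bound.} Draw independent samples $R_1$ and $R_2$, which contain each point independently with probabilities $n^{-1/2}$ and $1/\log n$. Sort $R_1\cup R_2$ in every objective, at expected cost $O(n)$. In each objective, cutting just above each point of $R_1$ divides $\X$ into slabs. The slab of a given point has expected size $O(\sqrt n)$.

For $j=1,\dots,d$, locate each point $x$ in objective $j$ by binary search. Its list consists of $R_1$ and those points of $R_2$ that share a slab with $x$ in some objective $i<j$. The list has expected length $O(\sqrt n)$. By Jensen's inequality, all searches together cost at most $(d/2)\,n\log n+O(n)$ in expectation.

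Call a pair of points open in an objective if the answers so far do not imply their order in it. Suppose a pair is open in two objectives $i<j$. Then it shares a slab in objective $i$. Moreover, no point of $R_2$ from that slab lies between the two in objective $j$, since such a point would be on both lists. Conditionally on $R_1$, each point has $O(\log n)$ such partners in expectation. By Lemma~\ref{lem:local} with $L=1$ and Jensen's inequality, all these pairs can be resolved in all objectives at expected cost $O(n\log\log n)$.

Every pair is now open in at most one objective. For each $x$ and $j$, let $S_{x,j}$ be the set of points known to exceed $x$ in all objectives other than $j$. Then $x$ is dominated exactly when, for some $j$, the largest point of $S_{x,j}$ in objective $j$ exceeds $x$ there. Lemma~\ref{lem:top} with $\Delta=2$ finds all these largest points at expected cost $O(n)$, and $dn$ further queries finish the computation.

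\paragraph{Lower bound.} Use the guards and test points above, with $B=0$ and $m=\lfloor n/\log n\rfloor$. Remove the ties among the constant coordinates by a small fixed perturbation. No guard dominates a test point, and the test points are mutually incomparable because $x_i^1+x_i^2=0$. So every test point is Pareto optimal.

Fix the randomness of a zero-error algorithm. When it stops, for each test point $x_i$ and each guard, the answers must imply that $x_i$ exceeds the guard in some specific objective. Otherwise each objective could be ordered consistently with the answers and with the guard above $x_i$, and the output would be wrong on that input.

The point $x_i$ exceeds guard $(a,u)$ only in objective $2a-1$ if $u\le u_{ia}$, and only in objective $2a$ if $u>u_{ia}$. Hence the answers determine all the locations. For uniformly random locations, the expected number of binary answers is at least their entropy, which is
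\[
n'g\log m=\lfloor d/2\rfloor\,n\log n-O(n\log\log n).
\]
\hfill$\square$

\section{Conclusion and Future Work}
We have determined, up to an absolute constant, the number of comparisons needed to find a Pareto front in every dimension and at every noise level up to $1/3$. The algorithm samples uniformly from an optimistic front and protects only the objectives that serve as witnesses. Its constants are large, and we have not evaluated it experimentally.

Two questions remain. For odd $d\ge5$, Theorem~\ref{thm:const} leaves the leading constant between $(d-1)/2$ and $d/2$; for $d=3$ the smaller value is correct \citep{chanlee}. Our algorithm is also randomized, and we do not know whether $O(nd\log(2+k/d))$ exact comparisons suffice deterministically.

\end{document}
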